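# A Staircase Law for the Payload of Federated Low-Rank Koopman Learning on Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Koopman anomaly detectors describe normal sensor behavior by a rank-$r$ subspace of sliding windows that all devices share. With $n$ channels and window length $W$, the FedKAD method broadcasts at least $nWr$ numbers per round to specify this subspace. This paper determines how far that payload can be reduced. We consider stationary, unlifted streams on which the best rank-$r$ model explains at least a share $1/R$ of the energy, and we ask for a subspace that retains a fraction $\alpha$ of this optimum. Let $\alpha_S=2^{S-1}/(2^S-1)$, which runs through $1,\frac23,\frac47,\frac8{15},\dots$ For fixed $\alpha_{S+1}<\alpha<\alpha_S$, we prove that order $nrR^{1/S}$ bits are necessary and, up to an additive $O(r\log W)$, sufficient. The result requires that $n$, $r$ and $R$ exceed constants depending on $\alpha$, and that $R$ be at most a small multiple of $\min\{W,nW/r\}$. Over all stationary streams, with $n,r,W$ large and $r\le n$, a fixed fraction below $1/2$ costs $O(r(n+\log W))$ bits. A fraction above $1/2$ costs a power of $W$, and a fraction above $2/3$ costs $\Omega(nWr)$ bits. The lower bounds hold for every encoding, for interactive protocols, and with FedKAD's nonlinear lifting.

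## I. Introduction

Internet-of-Things (IoT) devices produce multivariate time series over links of limited bandwidth. A common detector stacks the last $W$ samples into a window, predicts the next window, and raises an alarm when the residual is large. FedKAD, proposed by Nguyen et al. [1], trains such a predictor across a federation. The devices agree on an orthonormal basis $P$ with $r$ columns, and each keeps a private $r\times r$ operator. A main reported benefit is low communication, since only basis-sized matrices are exchanged.

The basis still has at least $nWr$ entries. For unstructured data, a payload proportional to the size of the basis is unavoidable [3]. Sliding windows, however, have a block Toeplitz covariance, which is closely tied to sinusoids [4]. If $r$ sinusoids were always nearly optimal, about $nr$ numbers would suffice and the factor $W$ could be removed. The known lower bounds use unstructured matrices and do not rule this out.

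In this paper, we show that the answer depends on the required accuracy through an infinite sequence of sharp thresholds. Accuracy is measured by the *explained energy*, which is the reduction in FedKAD's training loss relative to predicting zero.

**Table I.** Bits needed to retain a fixed fraction $\alpha$ of the optimal explained energy, when that optimum is at least $1/R$ of the total. Entries hold under Assumptions A1–A3 of Section V, up to constant factors and an additive $O(r\log W)$.

| $\alpha$ | $(\frac23,1)$ | $(\frac47,\frac23)$ | $(\frac8{15},\frac47)$ | $(\alpha_{S+1},\alpha_S)$ |
|---|---|---|---|---|
| bits | $nrR$ | $nrR^{1/2}$ | $nrR^{1/3}$ | $nrR^{1/S}$ |

The thresholds come from the two ends of the window. A dominant pattern can place energy near both ends, at many time scales. A short codeword resolves only a narrow range of scales. It loses the coarser scales, and at the finer scales it keeps only one of the two ends. Balancing these losses gives the numbers $\alpha_S$.

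Our contributions are as follows.

- We construct codebooks that attain every entry of Table I without increasing the rank. For $\alpha<1/2$ and large $r$ and $W$, they use $O(r(n+\log W))$ bits on all stationary, unlifted streams.
- We construct multiscale Gaussian streams that give matching lower bounds for every encoding. For large $n$ and $W$, $r\le n$ and $\alpha>2/3$, the bound is $\Omega(nWr)$ bits, the order of a full unlifted FedKAD broadcast.
- We show that Table I also gives the optimal total communication per client of interactive training, when there are sufficiently many clients and the server knows their energies.

## II. Background

### A. Low-Rank Koopman Learning

Optimal mode decomposition [2] fits snapshot pairs by an operator $PQP^\top$ with $P^\top P=I$. FedKAD applies it to sliding windows, optionally extended by bounded $\tanh$ features. The basis $P$ is shared and $Q_i$ is specific to client $i$. The analysis in [1] concerns convergence to stationary points and does not address the minimum payload.

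### B. Subspace Compression and Toeplitz Structure

Boutsidis, Woodruff and Zhong [3] show that distributed principal component analysis (PCA) in dimension $d$ with $N$ machines costs $\Theta(Ndr)$ words, up to lower-order terms. They measure the ratio of residuals and use unstructured hard instances. We borrow their device of giving all but one machine uninformative data.

Eldar, Li, Musco and Musco [4] apply column subset selection to scalar Toeplitz covariances and obtain near-optimal subspaces from few sinusoids. Related structured approximations appear in [5]. Column selection needs order $r/\epsilon$ columns for relative residual error $\epsilon$ [6], and retaining a constant fraction of the principal energy calls for $\epsilon$ of order $1/R$. This route uses order $rR$ sinusoids, which corresponds only to the first column of Table I.

Averaging a Toeplitz matrix over cyclic shifts is classical and underlies Chan's optimal circulant [7]. Boundary corrections to circulant models are studied for autoregressive windows in [8]. To our knowledge, the thresholds $\alpha_S$, the exponents $1/S$ and the lower bounds below are new.

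### C. Standard Tools

We use three known facts.

1. *Ky Fan's principle* [9]. Call a Hermitian matrix $X$ a *test* if $0\preceq X\preceq I$ and $\operatorname{tr}X\le r$. For $T\succeq0$, the maximum of $\operatorname{tr}(XT)$ over tests is the sum of the $r$ largest eigenvalues of $T$.
2. *Nets.* Any subset of the unit ball of a $k$-dimensional real normed space contains an $\epsilon$-net of itself with at most $(1+2/\epsilon)^k$ points.
3. *Concentration* [10, Thm. 5.17]. Let $\Gamma$ be a function of independent Haar matrices in $SO(m)$ that is $L$-Lipschitz for the $\ell_2$-sum of Frobenius metrics. Then $\Pr(\Gamma\ge E\Gamma+a)\le\exp(-(m-2)a^2/(24L^2))$ for $a>0$.

## III. System Model and Problem Formulation

### A. Federated Streams

Client $i\in\{1,\dots,N\}$ observes a stream $x_i(t)\in\mathbb R^n$. We call it *stationary* if $E\,x_i(t)x_i(t')^\top$ is finite and depends only on $t-t'$. This includes any finite record read cyclically from a uniformly random start. The window is
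$$z_i(t)=[x_i(t-W+1)^\top,\dots,x_i(t)^\top]^\top\in\mathbb R^d,\qquad d=nW,$$
and its blocks occupy *positions* $0,\dots,W-1$.

We write $z=z_i(t)$ and $z^+=z_i(t+1)$, and we let $\mathbb E$ denote expectation summed over clients. The matrix $T=\mathbb E\,zz^\top=\sum_iT_i$ is block Toeplitz. Let $\Lambda$ be the sum of its $r$ largest eigenvalues. By Ky Fan's principle, every complex matrix $A$ with at most $r$ columns satisfies
$$\mathbb E\|A^*z\|^2\le\|A\|^2\Lambda. \tag{1}$$
Here and below, $\|\cdot\|$ is the Euclidean or operator norm.

### B. Problem Formulation

FedKAD minimizes $\mathbb E\|z^+-PQ_iP^\top z\|^2$ over the $Q_i$ and over $P\in\mathrm{St}(d,r)$, the real $d\times r$ matrices with orthonormal columns. Predicting zero has loss $\operatorname{tr}T$. The explained energy of $P$ is therefore
$$G(P)=\operatorname{tr}(P^\top TP)-\min_{\{Q_i\}}\mathbb E\|P^\top z^+-Q_iP^\top z\|^2. \tag{2}$$
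Let $G^\star=\sup_PG(P)$, so that $G^\star\le\Lambda$. Requiring $G(P)\ge\alpha G^\star$ means that $P$ closes a fraction $\alpha$ of the gap between the zero predictor and the optimum.

Let $\mathcal F_R$ be the class of stationary federations with $G^\star\ge\operatorname{tr}(T)/R$, and let $\mathcal F_\infty$ be the class of all stationary federations. The *payload* $\operatorname{pay}(\alpha,R)$ is the minimum of $\log_2|\mathcal C|$ over sets $\mathcal C\subset\mathrm{St}(d,r)$ such that every federation in $\mathcal F_R$ has some $P\in\mathcal C$ with $G(P)\ge\alpha G^\star$. It is the number of bits that the best possible encoding needs to broadcast or store the basis. Computation time is not counted.

## IV. Proposed Edge-Band Codebook

A codeword is supported near the two ends of the window, and each of its underlying vectors occupies one frequency band. The parameters are a number $\epsilon\le1/2$ with $1/\epsilon$ an integer, an even integer $\tau$, and an integer $\sigma$, subject to
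$$50/\epsilon^3\le\tau\le W/2,\qquad\sigma\ge\tau. \tag{3}$$

### A. Support and Frequency Bands

If $4\sigma\le W$, set $\ell=2\sigma$ and take as *support* the two intervals $[0,\ell)$ and $[W-\ell,W)$. Otherwise set $\ell=W$ and take the single interval $[0,W)$. In both cases $2\tau\le\ell\le4\sigma$.

Let $\Pi$ act by $(\Pi v)_j=v_{j+1}$, cyclically within each interval, and as zero off the support. For $k\in\mathbb Z_\ell$, let $E_k$ project onto its eigenspace for $e^{2\pi\mathrm ik/\ell}$. Then $\operatorname{rank}E_k\le2n$ and $\overline{E_k}=E_{-k}$. For $A\subset\mathbb Z_\ell$, write $E_A=\sum_{k\in A}E_k$.

Set $b=\lceil\ell/(\epsilon\tau)\rceil$, $B=b/\epsilon$ and $\beta=B/\ell$. By (3),
$$B\le8\sigma/(\epsilon^2\tau),\qquad\beta\le2/(\epsilon^2\tau)\le\epsilon/25. \tag{4}$$

For each $u\in\{0,\dots,B-1\}$, we partition the circle $\mathbb Z_\ell$. Cut between $h$ and $h+1$, and between $-h-1$ and $-h$, for every $h\equiv u\pmod B$ with $0\le h<\lfloor\ell/2\rfloor$. The pieces are called *bands*. Each band has at most $2B$ elements, and the partition is symmetric under $k\mapsto-k$. Each gap between neighbors is cut for at most one $u$.

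### B. Codewords

Call a complex matrix $V$ *admissible* if it has at most $r$ orthonormal columns and, for one of these partitions:

- each column lies in the range of $E_A$ for some band $A$;
- columns in bands with $A=-A$ are real, and the others occur in conjugate pairs.

The span of an admissible $V$ has a real orthonormal basis $P$, and $P=VU$ for a unitary $U$.

There are at most $W(W+1)^r$ choices of a partition and an assignment of columns to bands. For each choice, the admissible matrices lie in the operator-norm unit ball of a real space of dimension at most $8nBr$. Select an $\epsilon$-net among them. Let $\mathcal V(\tau,\sigma)$ consist of one real basis $P$ for each selected $V$. This set does not depend on the data, and by (4),
$$\log_2|\mathcal V(\tau,\sigma)|=O_\epsilon\big(r(n\sigma/\tau+\log W)\big). \tag{5}$$

After decoding, a codeword with fewer than $r$ columns is completed by a fixed rule. Completion cannot decrease $G$, because each $Q_i$ can be padded with zeros.

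### C. Federated Training

**Algorithm 1: Training with a codebook $\mathcal V$**

1. The server draws $K$ clients independently, with probabilities $\operatorname{tr}T_i/\operatorname{tr}T$.
2. Each drawn client uploads a rounded copy of the block Toeplitz matrix $T_i/\operatorname{tr}T_i$.
3. The server sets $\widehat T$ to $\operatorname{tr}T$ times the average upload.
4. The server broadcasts the index of a codeword $P\in\mathcal V$ that maximizes $\operatorname{tr}(P^\top\widehat TP)$.
5. Each client completes $P$ and fits $Q_i$ locally.

## V. Payload Analysis

Throughout, $c,C>0$ denote constants that depend only on $\alpha$ and may change between occurrences.

**Assumptions.**

- A1: The streams are stationary, and no nonlinear lifting is used.
- A2: $n\ge C$ and $r\ge C$.
- A3: $C\le R\le c\min\{W,d/r\}$.

We first bound the prediction error and the captured energy of the codewords. We then construct the hard streams and show that any fixed basis almost always fails on them. These four lemmas yield the staircase law and its consequences.

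### A. Bound on the Prediction Error

**Lemma V.1.** *Suppose A1 and (3) hold. Every $P\in\mathcal V(\tau,\sigma)$ satisfies $G(P)\ge\operatorname{tr}(P^\top TP)-\epsilon\Lambda$.*

*Proof.* Write $P=VU$ with $V$ admissible. Let $\Theta$ be diagonal, with entry $e^{\mathrm i\theta}$ for a column whose band has central angle $\theta$. Then
$$V^*z^+-\Theta V^*z=(V^*\Pi-\Theta V^*)z+V^*(z^+-\Pi z).$$

**Bounding the band term.** Every frequency in a band is within angle $2\pi\beta$ of its center. Distinct bands have orthogonal, $\Pi^*$-invariant ranges, so $\|\Pi^*V-V\Theta^*\|\le2\pi\beta$. By (1), the first term has root mean square at most $2\pi\beta\sqrt\Lambda$.

**Bounding the wrap-around term.** On the support, $z^+-\Pi z$ vanishes except at the last position of each interval, where it equals $z^+_{\rm last}-z_{\rm first}$. Let $V_L$ consist of the rows of $V$ at these last positions. Each column uses at most $2B$ frequencies, so Cauchy–Schwarz gives $\|V_L\|_F^2\le2\beta r$. Also $V_LV_L^*\preceq I$.

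Place copies of $V_LV_L^*$ at $g=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ distinct offsets within the intervals. Their sum is a test. By stationarity, all copies have the same trace against $T$, so
$$\mathbb E\|V_L^*z^+_{\rm last}\|^2=\mathbb E\|V_L^*z_{\rm first}\|^2\le\Lambda/g\le4\beta\Lambda.$$
The second term therefore has root mean square at most $4\sqrt{\beta\Lambda}$.

Since $\beta\le1/50$, the total mean square is at most $25\beta\Lambda\le\epsilon\Lambda$. In the real basis, the predictor is $U^*\Theta U$. Taking its real part cannot increase the error, so (2) gives the claim. ∎

### B. Bound on the Captured Energy

Let $T^{(r)}\preceq T$ be a rank-$r$ spectral truncation of $T$. For a set $J$ of positions, let $e(J)$ be the sum of the traces of the diagonal blocks of $T^{(r)}$ in $J$. Define
$$F(\sigma)=e\big(\{j:\min(j,W-1-j)<\sigma\}\big).$$
The function $F$ is nondecreasing and equals $\Lambda$ for $\sigma\ge W/2$.

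**Lemma V.2.** *Suppose A1 and (3) hold, and $r\ge2$. Some $P\in\mathcal V(\tau,\sigma)$ satisfies*
$$\operatorname{tr}(P^\top TP)\ge(1-1/r)\big(F(\sigma)-\tfrac12F(\tau)\big)-4\epsilon\Lambda.$$

*Proof.* **Deleting one end.** Start from the positions counted by $F(\sigma)$. Delete whichever of the strips $[0,\tau)$ and $[W-\tau,W)$ has the smaller value of $e$. The remaining set $J$ satisfies $e(J)\ge F(\sigma)-\frac12F(\tau)$.

Let $\chi_J$ be the coordinate projector onto $J$, and let $X_0$ project onto the range of $\chi_JT^{(r)}\chi_J$. Then $X_0$ is a test supported on $J$, and $\operatorname{tr}(X_0T)\ge\operatorname{tr}(X_0T^{(r)})=e(J)$.

Translate $X_0$ by $\tau/2$ positions toward the deleted strip, and call the result $X$. Any further translation by at most $\tau/2$, in either direction, stays inside the intervals of the support without wrapping. Since $T$ is block Toeplitz,
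$$\operatorname{tr}(\Pi^jX\Pi^{-j}T)\ge e(J)\qquad\text{for }|j|\le\tau/2, \tag{6}$$
where powers of $\Pi$ are taken on the support.

**Localizing in frequency.** Let $A$ range over the $\ell$ arcs of $b$ consecutive elements of $\mathbb Z_\ell$. Comparing the coefficients of $E_kXE_{k'}$ gives
$$\bar X:=\frac1b\sum_AE_AXE_A=\sum_{j\in\mathbb Z_\ell}p(j)\,\Pi^jX\Pi^{-j},\qquad p(j)=\frac1{b\ell}\Big|\sum_{a=0}^{b-1}e^{2\pi\mathrm ija/\ell}\Big|^2.$$
The weights $p(j)$ sum to one, so $\bar X$ is a test. For $0<|j|\le\ell/2$, we have $p(j)\le\ell/(4bj^2)$. The weights with $|j|>\tau/2$ therefore total at most $\ell/(b\tau)\le\epsilon$. Every term is positive semidefinite, so (6) gives $\operatorname{tr}(\bar XT)\ge(1-\epsilon)e(J)$.

For uniformly random $u$, a given arc is cut with probability at most $b/B=\epsilon$. Let $X_u$ be the part of $\bar X$ contributed by uncut arcs. It is a test and is block diagonal with respect to the bands. For some $u$,
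$$\operatorname{tr}(X_uT)\ge(1-\epsilon)^2e(J).$$

**Selecting a codeword.** Let $T_u=\sum E_ATE_A$, summed over the bands of this partition. Since $\operatorname{tr}(X_uT)=\operatorname{tr}(X_uT_u)$, the $r$ largest eigenvalues of $T_u$ sum to at least $(1-\epsilon)^2e(J)$.

Choose an eigenbasis on the support band by band. Take it real in symmetric bands and conjugate in opposite bands. Order it by eigenvalue with conjugate pairs adjacent, and keep the first $r$ vectors, or all of them if there are fewer. If the last one splits a pair, discard it. This gives an admissible $V$ with
$$\operatorname{tr}(V^*TV)\ge(1-1/r)(1-\epsilon)^2e(J).$$
By (1), replacing $V$ by its nearest net point changes $\operatorname{tr}(V^*TV)$ by at most $2\epsilon\Lambda$. As $e(J)\le\Lambda$, the claim follows. ∎

### C. A Multiscale Family of Hard Streams

Fix $S\ge1$, a number $0<\delta\le1/12$, and an integer $M\ge4\delta^{-5}$. Put
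$$m=\Big\lfloor\frac n{2S+2}\Big\rfloor,\qquad q=\min(m,r),\qquad\nu=\lceil r/q\rceil,$$
so that $r\le q\nu\le2r$. For the scales $s=0,\dots,S$, define
$$w_s=\alpha_{S+1}2^{-s},\qquad\Delta_s=\frac{8M^{S-s}}{\delta^2W},\qquad\tau_s=\frac2{\delta^2\Delta_s}=\frac W{4M^{S-s}}.$$
We require $m\ge4$ and $\omega_0:=\nu\Delta_0\le\delta$. The weights satisfy
$$\sum_sw_s=1,\qquad w_j+\tfrac12\sum_{s<j}w_s=\alpha_{S+1}\quad(0\le j\le S). \tag{7}$$

**Random filters.** Let $\psi(x)=\min\{1,x/\delta,(1-x)/\delta\}$ on $[0,1]$, and let $\psi=0$ elsewhere. For $0\le k<\nu M^s$, let $\phi_{s,k}$ be the real even sequence with Fourier transform $\psi(|\omega|/\Delta_s-k)$. At a fixed scale, these sequences are orthogonal and have squared norm at most $\Delta_s/\pi$.

Let $O_{s,k}\in\mathbb R^{m\times q}$ be the first $q$ columns of independent Haar matrices in $SO(m)$. Define $H_s:\ell^2(\mathbb Z;\mathbb R^q)\to\ell^2(\mathbb Z;\mathbb R^m)$ by
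$$H_sv=\sum_kO_{s,k}\,(\phi_{s,k}*v).$$
The frequency response of $H_s$ has norm at most one and Lipschitz constant at most $1/(\delta\Delta_s)=\delta\tau_s/2$. Write $(\mathsf tv)(t)=t\,v(t)$. Parseval's identity and the product rule give
$$\|\mathsf tH_sv\|\le\|\mathsf tv\|+\tfrac12\delta\tau_s\|v\|, \tag{8}$$
and the same bound holds for $H_s^\top$.

**Streams.** Let $J_s=\{t\in\mathbb Z:|t|\le\tau_s\}$. Let $K_s^+$ be the interval of $W$ integers starting at $\min J_s$, and let $K_s^-$ be the one ending at $\max J_s$. Since $\tau_s\le W/4$, their intersection is $J_s$.

Let $\xi$ be standard Gaussian white noise in $\mathbb R^q$. Client 1 has $2S+2$ groups of $m$ channels, and group $(s,\pm)$ carries
$$\sqrt{w_s/2}\;(H_s\xi)(t+\max K_s^\pm).$$
All remaining channels, and all other clients, are zero. Then $z_1(0)=\mathcal Z\xi$ and $T=\mathcal Z\mathcal Z^\top$, where the component $(s,\pm)$ of $\mathcal Zv$ is the restriction of $\sqrt{w_s/2}\,H_sv$ to $K_s^\pm$.

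**Lemma V.3.** *For every choice of the matrices $O_{s,k}$, we have $G^\star\ge(1-6\delta)r$ and $\operatorname{tr}T\le6rM^S/\delta^2$. The value of $\operatorname{tr}T$ does not depend on that choice.*

*Proof.* First,
$$\operatorname{tr}T=Wq\sum_sw_s\sum_k\|\phi_{s,k}\|^2\le Wq\omega_0/\pi\le6rM^S/\delta^2.$$

Next, consider the $q\nu\ge r$ orthonormal sequences $v$ obtained by placing $\phi_{0,k}/\|\phi_{0,k}\|$ in one of the $q$ coordinates. Each satisfies
$$\|\mathsf tv\|^2=\frac{\int\psi'^2}{\Delta_0^2\int\psi^2}\le\frac1{(\delta\Delta_0)^2},$$
so $\|\mathsf tv\|\le\delta\tau_0/2$. By (8), $\|\mathsf tH_sv\|\le\delta\tau_s$. Thus $H_sv$ has energy at most $\delta^2$ outside $J_s$.

The response of $H_s$ is an isometry on all but a fraction $2\delta$ of the frequency band of $v$. Hence $\|H_sv\|^2\ge1-2\delta/(1-2\delta)\ge1-4\delta$. Both $K_s^+$ and $K_s^-$ contain $J_s$, so $\|\mathcal Zv\|^2\ge1-5\delta$. Ky Fan's principle for $\mathcal Z^\top\mathcal Z$ gives $\Lambda\ge(1-5\delta)r$.

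The stream has no frequency above $\omega_0\le\delta$. Therefore $\mathbb E\|P^\top(z^+-z)\|^2\le\delta^2\operatorname{tr}(P^\top TP)$ for every $P$. Taking a principal basis and $Q_1=I$ in (2) gives $G^\star\ge(1-\delta^2)\Lambda\ge(1-6\delta)r$. ∎

### D. Bound for an Arbitrary Fixed Basis

**Lemma V.4.** *Let $P\in\mathbb R^{d\times r}$ be fixed, with $\|P\|\le1$. Over the choice of the $O_{s,k}$,*
$$\Pr\big[\operatorname{tr}(P^\top TP)>(\alpha_{S+1}+14\delta)r\big]\le S\exp\big(-(m-2)\delta^5rM/96\big).$$

*Proof.* View the rows of $P$ in group $(s,\pm)$ as a sequence $P_s^\pm$ of $m\times r$ matrices supported on $K_s^\pm$. Put
$$f_s=(P_s^++P_s^-)/\sqrt2,\qquad p_s^2=\|P_s^+\|_F^2+\|P_s^-\|_F^2.$$
Then $\mathcal Z^\top P=\sum_s\sqrt{w_s}H_s^\top f_s$ and $\sum_sp_s^2\le r$. As a map from $\mathbb R^r$ to $\ell^2$, each $f_s$ has norm at most one. Since $K_s^+\cap K_s^-=J_s$, every sequence $Y$ of $m\times r$ matrices satisfies
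$$\langle f_s,Y\rangle\le p_s\Big(\tfrac12\|Y\|_F^2+\tfrac12\|\chi_{J_s}Y\|_F^2\Big)^{1/2}. \tag{9}$$

Let $J_s'=\{t:|t|\le2\tau_s/\delta\}$ and $J'_{-1}=\emptyset$. Apply (8) for $H_s^\top$ to sequences supported on $J_s$, and take adjoints. This gives
$$\|\chi_{J_s}H_s(I-\chi_{J_s'})\|\le\delta. \tag{10}$$

**Bounding leakage into finer scales.** For $s\ge1$, let $\Gamma_s=\|\chi_{J'_{s-1}}H_s^\top f_s\|_F$. We have
$$(H_s^\top f_s)(t)=\sum_kO_{s,k}^\top g_k(t),\qquad g_k=\phi_{s,k}*f_s.$$
Stack the matrices $g_k(t)$ vertically over $k$. By Bessel's inequality, the result has squared operator norm at most $\Delta_s/\pi$. Hence $\Gamma_s$ is $L$-Lipschitz in the $O_{s,k}$, where
$$L^2=|J'_{s-1}|\frac{\Delta_s}\pi\le\frac{12}{\delta^3\Delta_{s-1}}\cdot\frac{\Delta_s}\pi\le\frac4{\delta^3M}\le\delta^2.$$
The $O_{s,k}$ are independent with mean zero, so $E\Gamma_s^2\le rL^2\le\delta^2r$. By concentration and a union bound,
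$$\Gamma_s\le2\delta\sqrt r\qquad(1\le s\le S) \tag{11}$$
holds except with the probability stated in the lemma. Assume (11) from now on.

**Combining the scales.** Let $U$ be any sequence of $q\times r$ matrices with $\|U\|_F=1$. For $0\le j\le S$, let $a_j$ be its energy on $J_j'\setminus J_{j-1}'$. Let $a_{S+1}$ be its energy outside $J_S'$. Put $U_s=(I-\chi_{J'_{s-1}})U$.

By (11), $\langle f_s,H_s(U-U_s)\rangle\le2\delta\sqrt r$ for $s\ge1$, and this term is zero for $s=0$. By (10), $\|\chi_{J_s}H_sU_s\|_F\le\sqrt{a_s}+\delta$. Also $\|H_sU_s\|_F^2\le\sum_{j\ge s}a_j$. Therefore (9) gives
$$\langle f_s,H_sU_s\rangle\le p_s\Big(a_s+\tfrac12\sum_{j>s}a_j+2\delta\Big)^{1/2}.$$
Multiply by $\sqrt{w_s}$, sum over $s$, and apply Cauchy–Schwarz. Since $\sum_{s\ge1}\sqrt{w_s}\le5/2$,
$$\langle\mathcal Z^\top P,U\rangle\le\sqrt r\Big(\sum_sw_s\big(a_s+\tfrac12\sum_{j>s}a_j\big)+2\delta\Big)^{1/2}+5\delta\sqrt r.$$
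By (7), the coefficient of $a_j$ is $\alpha_{S+1}$ for $j\le S$. The coefficient of $a_{S+1}$ is $1/2<\alpha_{S+1}$. Maximizing over $U$ and using $\alpha_{S+1}\le2/3$ gives
$$\operatorname{tr}(P^\top TP)=\|\mathcal Z^\top P\|_F^2\le r\big(\sqrt{\alpha_{S+1}+2\delta}+5\delta\big)^2\le(\alpha_{S+1}+14\delta)r.\qquad∎$$

### E. The Staircase Law

**Theorem V.5.** *Let $S\ge1$ and $\alpha_{S+1}<\alpha<\alpha_S$. Under A1–A3,*
$$c\,nrR^{1/S}\le\operatorname{pay}(\alpha,R)\le C\,r\big(nR^{1/S}+\log W\big).$$
*The lower bound also holds for $\alpha=\alpha_S$ and for every $r\ge1$.*

*Proof.* **Lower bound.** Choose $\delta\le1/12$ with $\alpha_{S+1}+14\delta<\alpha(1-6\delta)$, and set $M=\lfloor(\delta^2R/12)^{1/S}\rfloor$. The conditions $n\ge C$ and $R\ge C$ give $m\ge4$ and $M\ge4\delta^{-5}$. Moreover, $\omega_0\le\nu R/W$ and $\nu\le C\max\{1,r/n\}$, so A3 gives $\omega_0\le\delta$.

By Lemma V.3, every hard instance lies in $\mathcal F_R$. Since $G(P)\le\operatorname{tr}(P^\top TP)$, Lemmas V.3 and V.4 show that every fixed $P$ satisfies
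$$\Pr[G(P)\ge\alpha G^\star]\le\exp(-c\,nrR^{1/S}). \tag{12}$$
A valid codebook succeeds on every instance. By a union bound, it has at least $\exp(c\,nrR^{1/S})$ elements.

**Upper bound.** Choose $\epsilon$ and the constant in A2 so that $(1-1/r)\alpha_S-10\epsilon\ge\alpha$. By A3, we may assume $R\le\epsilon^4W/100$. Define
$$\sigma_0=2\Big\lfloor\frac{\epsilon W}{2R}\Big\rfloor,\qquad\mu=\big\lceil(R/\epsilon)^{1/S}\big\rceil,\qquad\sigma_s=\sigma_0\mu^s.$$
Then $\sigma_0\ge\epsilon W/(2R)\ge50/\epsilon^3$, and $\sigma_0\le W/2\le\sigma_S$. Let $\mathcal V$ be the union of the sets $\mathcal V(\sigma_{s-1},\sigma_s)$ over those $1\le s\le S$ with $\sigma_{s-1}\le W/2$. By (5), its size is as claimed.

Take any federation in $\mathcal F_R$. Each diagonal block of $T^{(r)}$ has trace at most $\operatorname{tr}(T)/W\le R\Lambda/W$. Hence $F(\sigma_0)\le2\epsilon\Lambda$, while $F(\sigma_S)=\Lambda$. Put $y_s=F(\sigma_s)-\frac12F(\sigma_{s-1})$. The following sum telescopes:
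$$\sum_{s=1}^S2^{s-1}y_s=2^{S-1}\Lambda-\tfrac12F(\sigma_0)\ge(2^{S-1}-\epsilon)\Lambda.$$
Its weights total $2^S-1$, so some $s$ has $y_s\ge(\alpha_S-\epsilon)\Lambda$.

The smallest such $s$ satisfies $\sigma_{s-1}\le W/2$. Otherwise $s\ge2$ and $y_{s-1}\ge\Lambda/2=y_s$, contradicting minimality. Lemma V.2 now gives $P\in\mathcal V$ with
$$\operatorname{tr}(P^\top TP)\ge\big((1-1/r)\alpha_S-5\epsilon\big)\Lambda. \tag{13}$$
By Lemma V.1, $G(P)\ge\alpha\Lambda\ge\alpha G^\star$. ∎

**Theorem V.6.** *Suppose A1 holds, with no restriction on the explained share.*

1. *If $\alpha<1/2$ and $r,W\ge C$, then $\operatorname{pay}(\alpha,\infty)\le Cr(n+\log W)$.*
2. *If $\alpha_{S+1}<\alpha\le\alpha_S$, $n,W\ge C$ and $r\le n$, then $\operatorname{pay}(\alpha,\infty)\ge c\,nrW^{1/S}$. In particular, $\alpha>2/3$ requires $\Omega(nWr)$ bits.*

*Proof.* For part 1, take $\tau=2\lfloor W/4\rfloor$ and $\sigma=W$. Then $F(\sigma)-\frac12F(\tau)\ge\Lambda/2$ for every federation. Apply (5) and Lemmas V.1 and V.2 with $\epsilon$ small. For part 2, apply the lower bound of Theorem V.5 with $R=cW$. ∎

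**Remark V.7.** The upper bounds compete with $\Lambda$, and the lower bounds control $\operatorname{tr}(P^\top TP)$. Both theorems therefore also hold for PCA of sliding windows, with $G(P)$ replaced by $\operatorname{tr}(P^\top TP)$.

### F. Communication of Interactive Training

Consider randomized protocols with a private two-way link between the server and each of $N\ge2$ clients. Each client knows its own second moments, and the server knows the energies $\operatorname{tr}T_i$. On every federation in $\mathcal F_R$, with probability at least $2/3$, all clients must output the same $P$ with $G(P)\ge\alpha G^\star$. The cost is the worst-case total number of bits, with any number of rounds.

**Theorem V.8.** *Let $\alpha_{S+1}<\alpha<\alpha_S$, and suppose A1–A3 hold. Every protocol costs at least $c\,NnrR^{1/S}$ bits. Algorithm 1 succeeds with cost at most*
$$C\,Nr(nR^{1/S}+\log W)+C\,n^2WrR^2\log d.$$

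*Proof.* Run a protocol of cost $\kappa$ on a random hard instance. Fix its coins so that it succeeds with probability at least $2/3$ over the instance. Some client $i\ge2$ exchanges at most $\kappa/(N-1)$ bits on average. By Markov's inequality, with probability at least $1/3$ the protocol succeeds and this client exchanges at most $3\kappa/(N-1)$ bits.

That client has zero data, so its output is a function of its transcript. It therefore takes at most $2^{3\kappa/(N-1)+1}$ values on this event. A union bound with (12) gives the lower bound.

For the upper bound, use the codebook of Theorem V.5 and $K=\lceil3rR^2/\epsilon^2\rceil$. Since $\|T_i/\operatorname{tr}T_i\|_F\le1$, the unrounded estimate has mean squared Frobenius error at most $(\operatorname{tr}T)^2/K$. With probability at least $2/3$, its error is at most $\epsilon\operatorname{tr}(T)/(R\sqrt r)\le\epsilon\Lambda/\sqrt r$.

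Each upload has at most $n^2W$ distinct entries. Rounding them to $O_\epsilon(\log d)$ bits adds at most the same error. Every value $\operatorname{tr}(P^\top TP)$ is then estimated to within $2\epsilon\Lambda$, so the selected codeword loses at most $4\epsilon\Lambda$ against (13). Lemma V.1 and the choice of $\epsilon$ give $G(P)\ge\alpha G^\star$. ∎

**Remark V.9 (lifting).** The lower bounds persist when each window is extended by $d_{\rm lift}$ features bounded by one, such as FedKAD's $\tanh$ features. Multiply the hard streams by a constant $a$. A lifted basis with window block $P_z$ explains at most $(a\|\mathcal Z^\top P_z\|_F+\sqrt{d_{\rm lift}})^2$, and Lemma V.4 applies because $\|P_z\|\le1$. The lifted optimum is at least the unlifted one. The inequalities used in Theorem V.5 have slack, so the added features are negligible for large $a$.

## VI. Conclusion

This paper determined the payload of a shared sliding-window Koopman basis under A1–A3, up to constant factors and an additive $O(r\log W)$. The exponent is $1/S$ between the thresholds $\alpha_{S+1}$ and $\alpha_S$. For large stationary, unlifted problems with $r\le n$, the dependence on $W$ can be made logarithmic when less than half of the optimal explained energy is required. When more than two thirds is required, no method needs fewer than a constant number of bits per entry of FedKAD's basis in the worst case.

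The results concern the training objective and do not bound detection scores. The constants are large, so they give no numerical guarantee at the window length $W=20$ used in [1]. The $\Omega(nWr)$ bound comes from streams whose optimal model explains a share of order $1/W$, and Theorem V.5 quantifies the saving when that share is larger. Open questions include the payload exactly at the thresholds, matching upper bounds for $R$ beyond A3, and upper bounds with nonlinear lifting.
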